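# Optimal Charging of Electric Vehicles by Dual Splitting: a Short Proof of the Linear Convergence Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Le Floch, Belletti and Moura schedule $N$ Plug-in Electric Vehicles (PEVs) by gradient ascent on a dual price. Their main theorem states that, for a battery penalty $\sigma>0$ and step-size $2\sigma/(\sigma+N)$, the dual error after $k$ iterations is at most $q^k$ times the initial error, where $q=N/(\sigma+N)$. This note gives a short, self-contained proof for arbitrary nonempty closed convex sets of charging schedules. The rate follows from the optimality of the vehicles' responses and one application of the Cauchy–Schwarz inequality. No derivative of the dual function, Lipschitz estimate or convergence theorem for gradient methods is used. Under the same assumptions, keeping one discarded term gives the factor $q^{2k}$, which is optimal over this class of problems and agrees with the known worst case of gradient descent.**

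***Index Terms*—Distributed algorithms, Dual decomposition, Electric vehicles, Linear convergence, Duality gap.**

## I. Introduction

A fleet of PEVs can flatten a net load curve if its charging is coordinated. In the protocol of Le Floch, Belletti and Moura [1], an aggregator announces a price, each vehicle answers with its cheapest schedule, and the aggregator corrects the price. Theorem 1 of [1] bounds the number of rounds that this exchange needs. Its proof shows that the dual function is strongly concave, quotes a result for its differentiability, and derives a Lipschitz constant for its gradient. It then invokes the convergence theorem for the gradient method [2]. The usual short proof of that theorem combines the descent lemma with the Polyak–Łojasiewicz inequality [3], [4].

Other analyses of such iterations use the duality gap. Shalev-Shwartz and Zhang [5] and Bach [6] bound the dual progress by the current gap, using smoothness of a conjugate function. The closest precedents for this note are Nesterov's estimate sequences for the dual gradient method [7] and the one-cut bundle scheme of Liang and Monteiro [8], [9]; see also the averaging methods of [10], [11]. In [7]–[9], a lower bound on the optimal value is updated using the objective at the *next* primal point. We borrow that idea, and our inequality (9), once rearranged, has the form of their recursions. The exact rate of gradient descent in function value is due to Taylor, Hendrickx and Glineur [12]. Its proof was recently simplified in [13], and its hypotheses were weakened, for certain step-sizes, in [14].

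The contribution here is a proof, and the rates themselves are known.

- We prove Theorem 1 of [1], with its step-size and constant, for $\sigma>0$ and nonempty closed convex constraint sets. The observation behind the proof is that the new duality gap is the squared norm of a linear combination of $N+1$ vectors whose squared norms add up to at most the old gap. Both gaps are measured at the new schedule.
- In the same setting, one further identity gives the sharp dual rate and a bound on the cost of the computed schedules.

Section II states the problem. Section III contains the proofs and compares them with earlier arguments. The stochastic and congestion-constrained variants in [1] are not treated.

TABLE I: Nomenclature

| Symbol | Description |
|---|---|
| $N$, $T_h$ | Number of PEVs, number of time steps |
| $u_n$, $\Omega_n$ | Schedule of PEV $n$, set of its feasible schedules |
| $D$, $z(u)$ | Net load without and with the PEVs |
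| $\sigma$ | Weight of the battery penalty |
| $F$, $g$ | Primal and dual objectives |
| $\mu_k$, $u^k$ | Price and fleet response at iteration $k$ |
| $q$ | The ratio $N/(\sigma+N)$ |

## II. Problem formulation

### A. Charging constraints

Vehicle $n\in\{1,\dots,N\}$ chooses a schedule $u_n\in\Omega_n\subset\mathbb R^{T_h}$. Throughout, each $\Omega_n$ is **nonempty, closed and convex**. This includes the polytopes that describe the power, energy and mobility constraints in [1]. We write $\Omega=\Omega_1\times\dots\times\Omega_N$ and $\|u\|^2=\sum_n\|u_n\|^2$, all norms being Euclidean.

### B. Objective

Fix $D\in\mathbb R^{T_h}$ and $\sigma>0$, and let $z(u)=D+\sum_n u_n$. The load shaping problem is

$$\min_{u\in\Omega}\ F(u),\qquad F(u)=\|z(u)\|^2+\sigma\|u\|^2. \tag{1}$$

## III. Dual decomposition

### A. Dual splitting

For a price $\mu\in\mathbb R^{T_h}$, define

$$L(u,\mu)=-\frac{\|\mu\|^2}{4}+\langle\mu,z(u)\rangle+\sigma\|u\|^2=F(u)-\Big\|z(u)-\frac\mu2\Big\|^2. \tag{2}$$

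The dual problem of [1] is to maximize

$$g(\mu)=\min_{u\in\Omega}L(u,\mu)=-\frac{\|\mu\|^2}{4}+\langle\mu,D\rangle+\sum_{n=1}^N\min_{u_n\in\Omega_n}\big(\langle\mu,u_n\rangle+\sigma\|u_n\|^2\big). \tag{3}$$

Each inner objective is continuous, coercive and strictly convex, so the minimizer $u$ exists and is unique. We call it the *response* to $\mu$. By (2),

$$F(u)-g(\mu)=\Big\|z(u)-\frac\mu2\Big\|^2\qquad\text{when $u$ is the response to $\mu$.} \tag{4}$$

### B. Gradient ascent method

With a constant step-size $\alpha$, the method of [1] is the following.

> **Algorithm 1** Gradient ascent
>
> Choose any $\mu_0\in\mathbb R^{T_h}$. For $k=0,1,2,\dots$
>
> **1)** Compute the response $u^k$ to $\mu_k$, separately for each vehicle.
>
> **2)** Set $\mu_{k+1}=\mu_k+\alpha\big(z(u^k)-\mu_k/2\big)$.

Let $q=N/(\sigma+N)$. For $\alpha=2\sigma/(\sigma+N)=2(1-q)$ we have

$$\frac{\mu_{k+1}}2=q\,\frac{\mu_k}2+(1-q)\,z(u^k),\qquad N(1-q)=\sigma q. \tag{5}$$

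***Theorem 1 (Linear convergence; Theorem 1 of [1]):*** Let $\sigma>0$ and let each $\Omega_n$ be nonempty, closed and convex. Then $g$ has a unique maximizer $\mu^*$, and Algorithm 1 with $\alpha=2\sigma/(\sigma+N)$ satisfies, for every $\mu_0$ and every $k\ge0$,

$$g(\mu^*)-g(\mu_k)\le\Big(\frac N{\sigma+N}\Big)^k\big(g(\mu^*)-g(\mu_0)\big). \tag{6}$$

*Proof:* The function $g(\mu)+\|\mu\|^2/4$ is a finite minimum value of affine functions of $\mu$, so it is concave and continuous. Hence $g$ is strictly concave and continuous. By (2) it tends to $-\infty$ as $\|\mu\|\to\infty$, so it has exactly one maximizer.

**Step 1: A lower bound on the gap.** Let $u$ be the response to $\mu$, and let $v\in\Omega$. For some real $b$,

$$L\big(u+t(v-u),\mu\big)=g(\mu)+bt+\sigma\|v-u\|^2t^2.$$

Since $\Omega$ is convex, this polynomial is minimized over $[0,1]$ at $t=0$, so $b\ge0$. Setting $t=1$ and using (2) gives

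$$\Big\|z(v)-\frac\mu2\Big\|^2+\sigma\|v-u\|^2\le F(v)-g(\mu). \tag{7}$$

In particular, $g(\mu^*)\le F(v)$ for all $v\in\Omega$.

**Step 2: The gap contracts.** Take $u=u^k$ and $v=u^{k+1}$, and put $a=z(v)-\mu_k/2$. By (5),

$$z(v)-\frac{\mu_{k+1}}2=qa+(1-q)\sum_{n=1}^N(v_n-u_n). \tag{8}$$

Apply the Cauchy–Schwarz inequality $\|\sum_ic_ix_i\|^2\le(\sum_ic_i^2)(\sum_i\|x_i\|^2)$ to the $N+1$ vectors $a$ and $\sqrt\sigma\,(v_n-u_n)$. The squares of their coefficients in (8) add up to $q^2+N(1-q)^2/\sigma=q$. Therefore, by (4) and (7),

$$F(v)-g(\mu_{k+1})=\Big\|z(v)-\frac{\mu_{k+1}}2\Big\|^2\le q\big(\|a\|^2+\sigma\|v-u\|^2\big)\le q\big(F(v)-g(\mu_k)\big). \tag{9}$$

Because $q<1$, the inequality between the two ends of (9) remains true when $F(v)$ is lowered to $g(\mu^*)$. Thus $g(\mu^*)-g(\mu_{k+1})\le q\,(g(\mu^*)-g(\mu_k))$, and (6) follows by induction. □

*Remark 1:* The proof also explains the step-size. For a general $\alpha$, the coefficients $q$ and $1-q$ in (8) become $1-\alpha/2$ and $\alpha/2$. The factor in (9) is then

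$$\Big(1-\frac\alpha2\Big)^2+\frac{N\alpha^2}{4\sigma}.$$

It is below $1$ exactly when $0<\alpha<4\sigma/(\sigma+N)$, and in that range the proof gives linear convergence with this factor. It is smallest at $\alpha=2\sigma/(\sigma+N)$.

### C. The sharp rate

Theorem 1 is now fully proved. Keeping part of the slack in Step 2 squares its factor.

***Theorem 2 (Sharp rate and primal error):*** Under the assumptions of Theorem 1, and with the same step-size, let $\delta_k=g(\mu^*)-g(\mu_k)$ and $e_k=F(u^k)-g(\mu^*)$. Then, for all $k\ge0$,

$$\delta_k\le q^{2k}\delta_0,\qquad 0\le e_k\le\frac N\sigma\,\delta_k. \tag{10}$$

In particular, $g(\mu^*)$ is the optimal value of (1). The first bound is an equality when every $\Omega_n$ is a single point.

*Proof:* Keep the notation of Step 2, and let $d=\sum_n(v_n-u_n)$. Expanding the squares gives

$$\|qa+(1-q)d\|^2=q\|a\|^2+(1-q)\|d\|^2-q(1-q)\|a-d\|^2.$$

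By (4) and (8), the left side equals $e_{k+1}+\delta_{k+1}$. Since $(1-q)\|d\|^2\le(1-q)N\|v-u\|^2=q\sigma\|v-u\|^2$, inequality (7) bounds the first two terms on the right by $q(e_{k+1}+\delta_k)$. Finally, $a-d=z(u^k)-\mu_k/2$, so $\|a-d\|^2=e_k+\delta_k$ by (4). Rearranging,

$$\delta_{k+1}+(1-q)\,e_{k+1}+q(1-q)\,e_k\le q^2\delta_k. \tag{11}$$

Every term on the left is nonnegative. Hence $\delta_{k+1}\le q^2\delta_k$ and $e_k\le\frac q{1-q}\delta_k=\frac N\sigma\delta_k$, which proves (10). It follows that $F(u^k)\to g(\mu^*)$. As $F\ge g(\mu^*)$ on $\Omega$, this limit is the optimal value of (1).

If $\Omega=\{u\}$, then (4) gives $\mu^*=2z(u)$ and $\delta_k=\|\mu_k-\mu^*\|^2/4$. By (5), $\mu_{k+1}-\mu^*=q(\mu_k-\mu^*)$, so $\delta_k=q^{2k}\delta_0$. □

*Remark 2:* The experiments in [1] stop when the relative duality gap is small. Theorem 2 bounds the gap itself:

$$F(u^k)-g(\mu_k)\le\Big(1+\frac N\sigma\Big)q^{2k}\delta_0.$$

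*Remark 3:* Once $g$ is known to be smooth and strongly concave, the first bound in (10) also follows from [12, Theorem 3.3] or [13, Theorem 1]. Those proofs combine three interpolation inequalities for the smooth function, with weights $q$, $1-q$ and $q(1-q)$ at this step-size. These weights suggested (11).

### D. Comparison of proofs

*1) The gradient route:* Even when stripped of citations, this route starts from Step 1 and then builds a two-sided model of $g$. Let $u$ and $v$ be the responses to $\mu$ and $\mu+h$, and let $r=z(u)-\mu/2$. For every $w\in\Omega$,

$$L(w,\mu+h)=L(w,\mu)+\langle h,z(w)-\mu/2\rangle-\|h\|^2/4.$$

Taking $w=u$ bounds $g(\mu+h)$ from above. Taking $w=v$ bounds it from below, by (7), the estimate $\|z(v)-z(u)\|\le\sqrt N\|v-u\|$, and a minimization over $\|v-u\|$. The result is

$$-\frac{\sigma+N}{4\sigma}\|h\|^2\le g(\mu+h)-g(\mu)-\langle r,h\rangle\le-\frac14\|h\|^2. \tag{12}$$

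This confirms that $r=\nabla g(\mu)$, so Algorithm 1 is indeed gradient ascent. To reach (6), one must still optimize each side of (12) over $h$ and eliminate $\|r\|^2$ between the two results. Step 2 replaces all of this by a single inequality.

*2) The duality gap routes:* The arguments in [5], [6] need a quadratic lower bound like the one in (12), together with Fenchel–Young equalities to identify the gap. The arguments in [7]–[9] combine a growth inequality like (7) with a sequence of lower models and a bound on the linearization error. These methods cover more general costs. For the quadratic cost (1), identity (4) makes the lower models and the linearization unnecessary.

## IV. Conclusion

For $\sigma>0$, nonempty closed convex constraint sets and step-size $2\sigma/(\sigma+N)$, the convergence bound of [1] reduces to the chain (9). Its first link completes a square, its second is the Cauchy–Schwarz inequality, and its third is the optimality of the previous response. Keeping one more term gives the optimal factor $(N/(\sigma+N))^{2k}$ and a linear rate for the cost of the schedules.
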